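# Pruning Process Models Mined from Workflow Logs: Tight Pass Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A workflow log is often too long to keep in memory, so a miner must read it in passes. The algorithm of Agrawal, Gunopulos and Leymann for acyclic processes makes two passes, but it can leave edges that the log does not need. We determine how many passes it takes to remove them. For $n$ activities, $s$ bits of memory with $n^3\le s\le 2^n$, and logs of unrestricted length in worst-case order, randomized algorithms need $\Theta(\sqrt{n/\log s})$ passes to prune a given conformal graph until no edge can be deleted. Under the same assumptions, and provided a conformal graph exists, finding one whose set of extraneous executions is minimal under inclusion takes $\Theta(n/\log s)$ passes. Our main tool is a polynomial lower bound on the number of passes needed to find any inclusion-minimal hitting set of a stream of sets.

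## 1 Introduction

Process mining builds a model of a business process from records of its executions. Agrawal, Gunopulos and Leymann [AGL98] take the model to be a directed graph on the activities. They call the graph *conformal* if its paths express exactly the dependencies in the log and it allows every logged execution. Since executions greatly outnumber activities, they keep count of how often their algorithms read the log.

When every execution contains every activity, one pass finds the unique minimal conformal graph. When activities can be skipped, their General DAG algorithm spends a second pass discarding edges. They observe that an edge can be discarded only if all executions survive its removal, but for speed they substitute a test that examines each execution separately. The result can still contain unnecessary edges.

We ask how many passes it takes to finish this pruning. One pass finds all edges that can be deleted individually. However, deleting one of them can make another indispensable, and it may take another pass to find out which.

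**Contribution** Let there be $n$ activities and $s$ bits of memory, where $n^3\le s\le 2^n$. We consider acyclic processes and logs that have a conformal graph. The log may have any length and is read in a fixed, worst-case order.

- *Pruning.* For randomized algorithms, $\Theta(\sqrt{n/\log s})$ passes are necessary and sufficient to delete edges from a given conformal graph until no more can be deleted. The lower bound holds even if the given graph is the output of the General DAG algorithm.
- *Extraneous executions.* Minimizing the executions that a model allows beyond those in the log is proposed as a goal in [AGL98]. If minimality is understood as set inclusion, $\Theta(n/\log s)$ passes are necessary and sufficient, with or without randomization.

The main result is the lower bound for pruning. Its full strength requires exponentially long logs, but it also applies to shorter ones. For any fixed polynomial memory bound and any fixed number of passes, pruning is already impossible on logs of some polynomial length. We prove the bound for the general problem of finding a minimal hitting set, or equivalently a maximal independent set of a hypergraph, when the sets arrive in a stream.

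**Related research** Scalable discovery algorithms typically read the log once and work from a summary such as the directly-follows graph [LFA18] [ZDA18]. Our lower bounds hold whatever summary is used.

The closest work is that of Karp, Upfal and Wigderson [KUW88]. They find a maximal independent set in $O(\sqrt n)$ rounds of independence queries, and prove that $\Omega((n/\log n)^{1/3})$ rounds of polynomially many queries are needed. One pass can answer a round of queries, and our Algorithm 1 is their method with repeated trials. Query lower bounds do not carry over to passes, because a pass shows the algorithm the sets themselves.

For graph streams with near-linear memory, finding some maximal independent set takes $\Theta(\log\log n)$ passes [AKNS24], and finding the lexicographically first one takes $\widetilde\Omega(n^{1/5})$ passes [ACK19]. Both bounds disappear with $n^2$ bits of memory. We know of no earlier polynomial pass bound when any maximal independent set is an acceptable answer.

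Our construction draws on several known ideas. Hiding pointers in set intersections comes from [ACK19], and hiding a common element among many players' decoys comes from multiparty disjointness [BJKS04]. A sequence of size thresholds is used in [KUW88], and random monotone formulas, including nested ones, in [Tal96] [CWX17]. The analysis uses a form of Shearer's inequality [CGFS86], in the spirit of the data processing arguments of [BGM+16].

**Organization of the paper** Section 2 defines the two problems. Section 3 gives the pruning algorithm. Section 4 analyzes a communication game, which Section 5 uses to show that the algorithm is optimal. Section 6 treats extraneous executions, and Section 7 is a summary.

## 2 Process model

We use the acyclic model of [AGL98]. The set $V$ of $n$ activities includes an initiating activity $\alpha$ and a terminating activity $\omega$. An *execution* is a sequence of distinct activities that starts with $\alpha$ and ends with $\omega$. A *log* is a list of executions in which every activity occurs at least once.

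**Definition 1 (Dependence)** Write $u\to v$ if some logged execution contains both $u$ and $v$, and $u$ comes first in every such execution. Write $u\prec v$ if a chain of arrows leads from $u$ to $v$ and none leads back.

The relation $\prec$ is a strict partial order with least element $\alpha$ and greatest element $\omega$. Let $C(v)$ be the set of maximal elements of $\{u:u\prec v\}$. The pairs $(u,v)$ with $u\in C(v)$ are the *cover edges*.

**Definition 2 (Conformal graph)** An acyclic graph $G$ on $V$ *admits* an execution $R$ if both of the following hold:

- Every activity of $R$ can be reached from $\alpha$ through activities of $R$.
- $R$ never lists $v$ before $u$ when $G$ has a path from $u$ to $v$.

The graph is *conformal* if its reachability relation is $\prec$ and it admits every logged execution.

We assume throughout that the log has a conformal graph. Write $\mathrm{In}(v)$ for the set of in-neighbors of $v$.

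**Lemma 1** *A graph on $V$ is conformal if and only if $C(v)\subseteq \mathrm{In}(v)\subseteq\{u:u\prec v\}$ for every $v$ and, for every $v\ne\alpha$, the set $\mathrm{In}(v)$ meets each logged execution that contains $v$.*

**Proof:** The inclusions say that the reachability relation is $\prec$. The ordering requirement of Definition 2 then holds, because it depends only on $\prec$ and some conformal graph exists. Walking backwards along edges shows that all activities of $R$ are reachable from $\alpha$ within $R$ exactly when each one other than $\alpha$ has an in-neighbor in $R$. □

**Definition 3 (Pruned and most specific graphs)** A conformal graph is *pruned* if deleting any edge makes it nonconformal. It is *most specific* if no conformal graph admits a proper subset of the executions it admits.

The General DAG algorithm forms the graph of arrows and removes the edges inside strongly connected components. It then keeps each edge that lies in the transitive reduction of the subgraph induced by some execution.

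**Example 1** Take the log $\{\alpha ABC\beta\omega,\ \alpha CBA\beta\omega,\ \alpha AB\omega,\ \alpha BC\omega\}$. The General DAG algorithm returns the cover edges together with $(A,\omega)$, $(B,\omega)$ and $(C,\omega)$. Any one of these three can be deleted. A pruned subgraph keeps either the second alone or the other two. Replacing all three by a new edge $(\alpha,\omega)$ also gives a conformal graph, but it admits the additional execution $\alpha\omega$. Neither problem below accepts this shortcut.

**Problem statement.** We study two tasks.

*Problem 1: Pruning.* Given a log and a conformal graph $G_0$, find a pruned conformal subgraph of $G_0$.

*Problem 2: Specialization.* Given a log, find a most specific conformal graph.

The activities and $G_0$ are known in advance. Every pass presents the executions in the same order. The algorithm retains at most $s$ bits between executions, and computes its answer from its final memory. The lower bounds allow unlimited computation and free access to random bits, and require success with probability $2/3$. Statements about logs assume that $n$ is sufficiently large and $n^3\le s\le 2^n$.

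## 3 Finding pruned graphs

By Lemma 1, the edges entering different activities can be pruned independently. For each $v\neq\alpha$ we maintain a set $K$ of kept in-neighbors and a set $D$ of undecided ones. Call $T\subseteq D$ *safe* if $(K\cup D)\setminus T$ meets every logged execution containing $v$. A safe set $T$ *forces* $x\in D$ if $T\cup\{x\}$ is unsafe. The *score* of $T$ is $|T|$ plus the number of elements it forces.

**Algorithm 1 (Pruning)** *Given a log and a conformal graph $G_0$, find a pruned conformal subgraph.*

1. Put $\lambda=(\ln s)/16$. For each $v\neq\alpha$, start with $K=C(v)$, and let $D$ contain the other in-neighbors of $v$ in $G_0$.
2. In each pass, do the following for every $v$ with $q=|D|>0$.
   - (a) If $q<4\lambda$, test all subsets of $D$ and let $T$ be a maximal safe one.
   - (b) Otherwise, draw $\lceil s^{1/4}\rceil$ sequences, each of $\ell=\lfloor\sqrt{\lambda q}\rfloor$ independent uniform elements of $D$. Among the sets formed by their prefixes, let $T$ be a safe one of highest score.
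   - (c) Delete $T$ from $D$, and move the elements it forces from $D$ to $K$.
3. When all sets $D$ are empty, return the graph whose in-neighbor sets are the sets $K$.

**Theorem 2** *Algorithm 1 solves Problem 1 with $s$ bits of memory. With probability $1-o(1)$ it makes at most $16\sqrt{n/\ln s}+1$ passes.*

**Proof:** Deleting a safe set preserves conformality. An element moved to $K$ is the only remaining in-neighbor of $v$ in some execution containing $v$, and it stays so. Cover edges cannot be deleted either, so the output is pruned.

Step 2(a) uses at most $2^{4\lambda}\le s^{1/4}$ bits per activity. In step 2(b), let $T_j$ be the set of the first $j$ terms of a sequence. For each sequence and each $x\in D$, it suffices to record the least $j$ for which $T_j\cup\{x\}$ is unsafe. This is a minimum over executions, so it can be updated during the pass. The total memory is $O(s^{1/4}n^2\log n)$, which is at most $s$.

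Suppose $T_j$ is safe and has score below $\ell$. With probability at least $1-\ell/q$, the next term is neither in $T_j$ nor forced, and then $T_{j+1}$ is safe and larger by one. Since $\ell\le q/2$, a sequence has a safe prefix of score at least $\ell$ with probability at least
$$(1-\ell/q)^\ell\ge e^{-2\ell^2/q}\ge s^{-1/8}.$$
All the sequences fail with probability at most $\exp(-s^{1/8})$. So with probability $1-o(1)$, no activity suffers such a failure in the first $n$ passes.

A successful step decreases $q$ by at least $\sqrt{\lambda q}/2$, and hence decreases $\sqrt q$ by at least $\sqrt\lambda/4$. After at most $4\sqrt{n/\lambda}$ such steps, one use of step 2(a) finishes the work. □

## 4 Finding a hidden tree

For the lower bound we divide the log among players, each of whom sees a common random tree mixed with private decoys. We show that the players uncover essentially only one level of the tree per pass.

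**Definition 4 (Hidden tree)** Fix a finite alphabet $\Sigma$, positive integers $r,w$, a number $N>1$, and probabilities $\rho_1,\dots,\rho_r\in(0,1/N]$. A *node* is a word over $\Sigma$ of length at most $r$. Its *depth* is its length, and its *parent* is obtained by removing its last letter.

The empty word is *real*. A node of depth $d$ with a real parent is real with probability $\rho_d$, independently of other choices. No other node is real. Let $Z$ be the set of real nodes, and $Z_d$ the set of those of depth at most $d$.

There are $w$ players at each of the *levels* $1,\dots,r$. The input $X_j$ of a player $j$ at level $i$ is a set of *marked* nodes of depths $1,\dots,i$. Put $\sigma_{i,d}=N\rho_d$ for $d<i$, and $\sigma_{i,i}=\rho_i$. Given $Z$, all marks of all players are independent, and a node of depth $d\le i$ is marked with probability

- $1$, if it is real;
- $(\sigma_{i,d}-\rho_d)/(1-\rho_d)$, if it is not real but its parent is;
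- $\sigma_{i,d}$, if its parent is not real.

Thus a player at level $i$ sees exactly the real children of each real node of depth $i-1$, but does not know which nodes of depth $i-1$ are real.

**Lemma 3** *Given $Z_{d-1}$, the marks of a player at level $i$ on depths $k\ge d$ are independent of one another and of its marks on smaller depths. Each has probability $\sigma_{i,k}$.*

**Proof:** Condition on $Z_{k-1}$ and on the player's marks of depth below $k$. The marks of depth $k$ are then independent. Each has probability $\sigma_{i,k}$, whether or not its parent is real, since $\rho+(1-\rho)\frac{\sigma-\rho}{1-\rho}=\sigma$. This law does not depend on the conditioning. Apply this for $k=d,\dots,i$ in turn. □

The next lemma says that an event determined by one player's input reveals little about the tree. Its proof is in the Appendix.

**Lemma 4** *Let player $j$ have level greater than $d$, and let $k\ge d\ge1$. Condition throughout on a value of $Z_{d-1}$. If $A$ is a set of inputs with $a=\Pr[X_j\in A]>0$, then*
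$$\mathbb E\left|\frac{\Pr[X_j\in A\mid Z_k]}{a}-1\right|\le\sqrt{\frac{2\ln(1/a)}{N}}.$$

A *protocol* proceeds in rounds. In each round the players speak once each, in a fixed order, with level $r$ first, then level $r-1$, and so on. Each announces $s$ bits, determined by its input and the earlier announcements.

For $0\le k\le r$, define the experiment $Q_k$ as follows. Draw $Z$. Then draw the inputs independently, each from its conditional law given $Z_k$, and run the protocol. The true experiment is $Q_r$. In $Q_k$, the transcript is independent of $Z$ given $Z_k$.

**Theorem 5** *Let $\Pi$ be the transcript of the first $r-1$ rounds of a protocol. The laws of $(\Pi,Z)$ in $Q_r$ and $Q_{r-1}$ have total variation distance at most $5wr^{5/2}\sqrt{s/N}$.*

**Proof:** Let $\Pi_d$ be the transcript at the moment in round $d$ when the first player of level $d$ is about to speak. Thus $\Pi_r=\Pi$. Let $\Delta_d$ be the largest distance, over $k\ge d$, between the laws of $(\Pi_d,Z)$ in $Q_k$ and $Q_{d-1}$. Put $\Delta_0=0$ and $\eta=rw\sqrt{2rs/N}$. It suffices to prove that $\Delta_d\le\Delta_{d-1}+3\eta$ for $1\le d\le r$.

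Fix $d$ and $k\ge d$. For a value $\pi$ of $\Pi_d$, let $A_j(\pi)$ be the set of inputs on which player $j$, shown the preceding parts of $\pi$, makes all the announcements that $\pi$ attributes to it. Then $\Pi_d=\pi$ exactly when $X_j\in A_j(\pi)$ for all $j$. Define
$$a_{j,k}=\Pr[X_j\in A_j(\pi)\mid Z_k],$$
a function of $(\pi,Z)$. In $Q_k$, the probability of $\pi$ given $Z$ is $\prod_j a_{j,k}$. Write $\mathbb E_{d-1}$ for expectation in $Q_{d-1}$, and $x_+$ for $\max(x,0)$. The distance we must bound is
$$\mathbb E_{d-1}\Big(1-\prod_j \frac{a_{j,k}}{a_{j,d-1}}\Big)_+ .$$
For $x,y\ge0$ we have
$$(1-xy)_+\le(1-x)_++(1-y)_+, \tag{1}$$
so we may treat three groups of players separately and add their contributions.

*Levels below $d$.* Given $Z$, the laws of these inputs depend only on $Z_{d-1}$. Their ratios equal $1$, and they contribute nothing.

*Levels above $d$.* In $Q_{d-1}$, the transcript is independent of $Z$ given $Z_{d-1}$. We may therefore fix $Z_{d-1}$ and $\pi$ and apply Lemma 4. The Cauchy–Schwarz inequality then gives
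$$\mathbb E_{d-1}\sum_{j:\ \mathrm{level}>d}\left|\frac{a_{j,k}}{a_{j,d-1}}-1\right|\le\Big(\frac{2rw}{N}\ \mathbb E_{d-1}\sum_j\ln\frac1{a_{j,d-1}}\Big)^{1/2}\le\eta. \tag{2}$$
The sum inside the square root runs over all players. Its expectation is the entropy of $\Pi_d$ given $Z_{d-1}$ in $Q_{d-1}$, which is at most the length of the transcript, and so at most $r^2ws$. By (1), this group contributes at most $\eta$.

*Level $d$.* If $d=1$, these players have not yet spoken and their ratios equal $1$. If $d\ge2$, they are silent between the end of $\Pi_{d-1}$ and the end of $\Pi_d$. Their sets $A_j$ are therefore the same for the two transcripts, and
$$\varphi=\Big(1-\prod_{j:\ \mathrm{level}=d}\frac{a_{j,k}}{a_{j,d-1}}\Big)_+$$
is a function of $(\Pi_{d-1},Z)$. Set $\varphi=0$ wherever a denominator vanishes. Since $0\le\varphi\le1$,
$$\mathbb E_{d-1}\varphi\le\Delta_{d-1}+\mathbb E_{d-2}\varphi.$$

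By (1), $(1-x/y)_+\le|x-1|+|y-1|$ for $x\ge0$ and $y>0$. Hence, almost surely in $Q_{d-2}$,
$$\varphi\le\sum_{j:\ \mathrm{level}=d}\left(\left|\frac{a_{j,k}}{a_{j,d-2}}-1\right|+\left|\frac{a_{j,d-1}}{a_{j,d-2}}-1\right|\right).$$
These players have level greater than $d-1$. Apply (2) to $\Pi_{d-1}$, once with index $k$ and once with index $d-1$. This gives $\mathbb E_{d-2}\varphi\le2\eta$.

The three groups together contribute at most $\Delta_{d-1}+3\eta$. □

## 5 The complete lower bound

A *hitting set* of a family of sets meets every member. It is *minimal* if no proper subset is a hitting set. An algorithm may return any minimal hitting set, so we need a family in which every one of them exposes a real node of depth $r$. In particular, the decoys must confuse each player without creating additional solutions.

**The construction** Let $U$ be a set of $\nu\ge2$ elements, and suppose that
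$$s\ge\nu^3,\qquad \nu\ge64r^2\ln s. \tag{3}$$
Put $b=\lfloor\nu/(2r+1)\rfloor$, and $h_d=\nu-db$ for $1\le d\le r+1$. Then $b\ge\nu/(4r)$, so $b^2/\nu\ge4\ln s$. Also $h_1>\dots>h_{r+1}\ge rb$. We use the hidden tree with
$$\Sigma=U^b,\qquad w=\nu,\qquad N=s^3,\qquad \rho_d=2\nu/h_d^{\,b}.$$
With $\theta=2\nu/s^4$, we have
$$\rho_d\,h_{d+1}^{\,b}\le2\nu e^{-b^2/\nu}\le\theta,\qquad \nu N\theta=2\nu^2/s\le1/8. \tag{4}$$
In particular $\rho_d\le1/N$, as Definition 4 requires.

Say that $H\subseteq U$ *contains* a node if all letters of the node lie in $H^b$. A set that contains a node of depth $d-1$ contains $|H|^b$ of its children. If that node is real, the expected number of real children contained in $H$ is $2\nu$ when $|H|=h_d$, but at most $\theta$ when $|H|\le h_{d+1}$.

A player at level $i$ *rejects* $H$ if $|H|<h_i$ and $H$ contains no node of depth $i$ whose nonempty prefixes, including the node itself, are all marked for that player. Each player lists the complements of the sets it rejects. The stream $\mathcal F$ is the concatenation of these lists in speaking order.

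The stream has at most $r\nu2^\nu$ members. All are nonempty, and $U$ is among them. Every subset of a rejected set is rejected, so $H$ is a hitting set of $\mathcal F$ exactly when no player rejects it.

**Lemma 6** *With probability at least $0.99$, the following hold for all $H\subseteq U$ and $1\le i\le r$.*

- *(a) If $|H|=h_i$ and $H$ contains a real node of depth $i-1$, then it contains one of depth $i$.*
- *(b) If $|H|\le h_i$, then $H$ contains at most $\nu$ real nodes of depth below $i$.*
- *(c) If $|H|<h_i$ and $H$ contains no real node of depth $i$, then some player at level $i$ rejects $H$.*

**Proof:** Fix $H$ and $i$. Given $Z_{i-1}$, statement (a) fails with probability at most $(1-\rho_i)^{h_i^b}\le e^{-2\nu}$.

For (b), explore breadth first the tree of real nodes of depth below $i$ that $H$ contains. Let $\xi_t$ be the number of children of the $t$-th node in this tree, or $0$ if there is no such node. Given the past, $\xi_t$ is binomial with mean at most $\theta$, by (4). So the conditional expectation of $e^{3\xi_t}$ is at most $\exp((e^3-1)\theta)\le e$. If the tree has more than $\nu$ nodes, then $\xi_1+\dots+\xi_\nu\ge\nu$. By Markov's inequality, this has probability at most $e^{\nu}e^{-3\nu}=e^{-2\nu}$.

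For (c), fix $Z$ so that (b) and the hypotheses of (c) hold for $H$ and $i$. If a player at level $i$ does not reject $H$, then $H$ contains a node of depth $i$ that is not real and whose nonempty prefixes are all marked. Its shortest prefix that is not real has a real parent. This prefix has depth $d<i$, since such a node is never marked at depth $i$.

By (b), there are at most $\nu$ choices for the parent. For each, the expected number of marked children that are contained in $H$ and are not real is at most $|H|^bN\rho_d\le N\theta$. So the player fails to reject $H$ with probability at most $\nu N\theta\le1/8$. Given $Z$, the $\nu$ players at level $i$ are independent, and all of them fail with probability at most $8^{-\nu}\le e^{-2\nu}$.

A union bound gives a total failure probability of at most $3r2^\nu e^{-2\nu}<0.01$. □

**Lemma 7** *If (a) and (c) hold, every minimal hitting set of $\mathcal F$ has at most $h_{r+1}$ elements and contains a real node of depth $r$.*

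**Proof:** Let $H$ be a minimal hitting set. Let $i$ be the number of thresholds among $h_1,\dots,h_r$ that are at least $|H|$. We claim that $H$ contains a real node of depth $i$. This is trivial if $i=0$, and follows from (c) if $|H|<h_i$. If $|H|=h_i$, then $H$ contains a real node of depth $i-1$, either by (c) or because $i=1$, and (a) applies.

This node uses at most $rb$ elements. If $|H|>rb$, delete from $H$ an element that the node does not use. No player of level at most $i$ rejects the remaining set, because real nodes are always marked. No player of level $i'>i$ rejects it, because $|H|-1\ge h_{i'}$. This contradicts minimality. Hence $|H|\le rb\le h_{r+1}$, and so $i=r$. □

**Theorem 8** *Let $\nu\ge2$, $s\ge\nu^3$ and $\nu\ge64(p+1)^2\ln s$. No algorithm with $p$ passes and $s$ bits finds, with probability $2/3$, a minimal hitting set of every stream of at most $(p+1)\nu2^\nu$ nonempty subsets of a $\nu$-element set $U$. This holds even if $U$ itself is known to occur in the stream.*

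**Proof:** Suppose there is such an algorithm. Use the construction with $r=p+1$. By averaging, we can fix the algorithm's random bits so that it succeeds with probability at least $2/3$ over $\mathcal F$. The players simulate it in $r-1$ rounds. Each runs it on its own list and announces the resulting memory. The output $H$ is a function of the transcript $\Pi$.

Consider the event that all of the following hold:

- $|H|\le h_{r+1}$;
- $H$ contains at most $\nu$ real nodes of depth $r-1$;
- $H$ contains a real node of depth $r$.

This event is determined by $(\Pi,Z)$. By Lemmas 6 and 7, its probability in $Q_r$ is at least $2/3-0.01$.

In $Q_{r-1}$, condition on $\Pi$ and $Z_{r-1}$. This determines the first two requirements, and each child of a real node of depth $r-1$ is still real with probability $\rho_r$. By (4), the event has probability at most $\nu\rho_rh_{r+1}^{\,b}\le\nu\theta\le1/8$.

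By (3), $r\le\sqrt\nu/8$. Theorem 5 therefore says that the two probabilities differ by at most $5\nu r^{5/2}/s<0.03$, a contradiction. □

It remains to turn the stream into a workflow log.

**Theorem 9** *An algorithm that solves Problem 1 with $s$ bits needs more than $\frac18\sqrt{(n-3)/\ln s}-1$ passes. For each $p\ge1$ not exceeding this quantity, $p$ passes fail even when the log has $s^{O(p^2)}$ executions and $G_0$ is the output of the General DAG algorithm.*

**Proof:** For such a $p$, let $\nu=\lceil64(p+1)^2\ln s\rceil\le n-3$. Take a stream $\mathcal F$ as in Theorem 8, with $U$ among its members. The activities are $\alpha$, $\beta$, $\omega$ and the elements $u_1,\dots,u_\nu$ of $U$. The log begins with
$$\alpha\,u_1\cdots u_\nu\,\beta\,\omega\qquad\text{and}\qquad\alpha\,u_\nu\cdots u_1\,\beta\,\omega.$$
For each set in $\mathcal F$, it then has one execution consisting of $\alpha$, the elements of that set, and $\omega$. If $n>\nu+3$, insert the spare activities in a fixed order just after $\alpha$ in every execution. They form a chain and do not affect the argument.

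The dependence order is $\alpha\prec u_t\prec\beta\prec\omega$, with the $u_t$ mutually incomparable. The General DAG algorithm returns the cover edges and all the edges $(u_t,\omega)$. This graph $G_0$ is conformal and does not depend on $\mathcal F$.

By Lemma 1, a subgraph of $G_0$ is conformal exactly when it keeps the cover edges and $\mathrm{In}(\omega)\cap U$ is a hitting set of $\mathcal F$. It is pruned exactly when this hitting set is minimal. A pass over $\mathcal F$ simulates a pass over the log, so Theorem 8 applies. The log has at most $(p+1)\nu2^\nu+2=s^{O(p^2)}$ executions. □

**An open problem** Testing all subsets of $\Theta(\log s)$ undecided in-neighbors at a time solves Problem 1 deterministically in $O(n/\log s)$ passes. We do not know whether a deterministic algorithm can match Theorem 2. We also leave open the case of a randomly ordered log, since Theorem 5 relies on the speaking order.

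## 6 Extraneous executions

Call a set of activities *$G$-feasible* if each of its members other than $\alpha$ has an in-neighbor under $G$ in the set. A conformal graph $G$ admits an execution exactly when the execution respects $\prec$ and its activities form a $G$-feasible set.

**Lemma 10** *Let $G$ and $G'$ be conformal. Then $G$ admits every execution that $G'$ admits if and only if every $G'$-feasible set is $G$-feasible.*

**Proof:** The condition is clearly sufficient. Conversely, suppose that $F$ is $G'$-feasible and some $v\in F\setminus\{\alpha\}$ has no in-neighbor under $G$ in $F$. Add to $F$ all activities above $v$. The cover edges keep the set $G'$-feasible. It contains $\alpha$ and $\omega$, and it still has no in-neighbor of $v$ under $G$. Listing it in an order that respects $\prec$ gives an execution admitted by $G'$ but not by $G$. □

The upper bound follows from a greedy procedure that handles several activities per pass.

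**Algorithm 2 (Specialization)** *Given a log that has a conformal graph, find a most specific one.*

1. Compute $\prec$ in one pass, and choose an ordering $v_1,\dots,v_n$ that respects it.
2. For every $v$, start with $\mathrm{In}(v)=\{u:u\prec v\}$ and $F(v)=\emptyset$.
3. For $u=v_1,\dots,v_n$, and for each $v\succ u$ with $u\notin C(v)$, move $u$ from $\mathrm{In}(v)$ to $F(v)$ if both of these tests succeed:
   - (a) $u=\alpha$, or $\mathrm{In}(u)$ meets $F(v)$.
   - (b) $\mathrm{In}(v)\setminus\{u\}$ meets every logged execution containing $v$.
4. Return the graph $G$ with in-neighbor sets $\mathrm{In}(v)$.

**Theorem 11** *Algorithm 2 solves Problem 2 deterministically with $s$ bits and $O(n/\log s)$ passes.*

**Proof:** The graph $G$ is conformal by Lemma 1. Each $F(v)$ is $G$-feasible, because $\mathrm{In}(u)$ no longer changes once the turn of $u$ arrives.

Let $G'$ be conformal, with in-neighbor sets $\mathrm{In}'(v)$, and suppose every $G'$-feasible set is $G$-feasible. By Lemma 10, it suffices to prove the converse inclusion. We do so for subsets of $\{v_1,\dots,v_t\}$, by induction on $t$. The case $t=1$ is trivial.

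Let $v=v_t$, and let $F\cup\{v\}$ be $G$-feasible with $F\subseteq\{v_1,\dots,v_{t-1}\}$. By induction, $F$ and $F(v)$ are $G'$-feasible. The set $F(v)\cup\{v\}$ is not $G$-feasible, so $F(v)$ misses $\mathrm{In}'(v)$.

Suppose that $F$ also misses $\mathrm{In}'(v)$. Let $u$ be the earliest element of $F\cap\mathrm{In}(v)$. Then $u\notin\mathrm{In}'(v)$, and so $u\notin C(v)$. If $u\neq\alpha$, it has an in-neighbor in $F$. By the choice of $u$, this in-neighbor is outside $\mathrm{In}(v)$, so it was moved to $F(v)$ before the turn of $u$. Thus test (a) succeeded. Test (b) also succeeded, because $\mathrm{In}(v)\setminus\{u\}$ contains $\mathrm{In}'(v)$. So $u$ was removed from $\mathrm{In}(v)$, a contradiction. Hence $F\cup\{v\}$ is $G'$-feasible.

To implement step 3, divide the ordering into blocks of $\lfloor(\log_2s)/2\rfloor$ activities. Use one pass per block to test, for every $v$ and every subset $T$ of the block, whether $\mathrm{In}(v)\setminus T$ meets all executions containing $v$. These at most $n\sqrt s$ bits answer every instance of test (b) in the block. □

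For the lower bound we use pointer chasing [NW93]. Alice and Bob hold functions $f_A,f_B$ from $\{1,\dots,M\}$ to itself. Put $x_0=1$, and let $x_i=f_A(x_{i-1})$ for odd $i$ and $x_i=f_B(x_{i-1})$ for even $i$. Any randomized protocol that computes the parity of $x_r$ with error at most $1/3$, using $r-1$ messages with Alice speaking first, communicates $\Omega(M/r)$ bits [MYZ24, Corollary 1.3].

**Theorem 12** *An algorithm that solves Problem 2 with $s$ bits needs $\Omega(n/\log s)$ passes, even if it is randomized.*

**Proof:** Suppose it makes $p$ passes. Put $r=2p+1$, $\kappa=\lceil2\log_2s\rceil$, $M=2^\kappa$ and $\ell=r\kappa$. We derive a contradiction from $2\ell+3\le n$. Spare activities are handled as in Theorem 9.

The activities are $\alpha,\beta,\omega$ and $\ell$ *layers* $\{(j,0),(j,1)\}$. The log begins with two executions that list $\alpha$, all layers in order, $\beta$ and $\omega$. They order each layer in opposite ways. For a binary word $y$ of length $1\le j\le\ell$, define
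$$R(y)=\alpha\,(1,y_1)\cdots(j,y_j)\,\omega.$$

Identify pointers with blocks of $\kappa$ bits. Cut $y$ into such blocks, and regard $x_0$ as block $0$. Suppose the last bit of $y$ is bit $t$ of block $i$. Call $y$ *wrong* if this bit differs from bit $t$ of $f(\text{block }i-1)$, where $f=f_A$ for odd $i$ and $f=f_B$ for even $i$.

The log contains $R(y)$ for every wrong $y$, first those determined by Alice and then those determined by Bob. Its dependence order places $\alpha$, the successive layers, $\beta$ and $\omega$ one above another, with the two activities of a layer incomparable. Exactly one word $y^*$ of length $\ell$ has no wrong prefix, and its blocks are $x_1,\dots,x_r$.

Call the activities $(j,1-y_j^*)$ *stray*. Let $G^*$ consist of the cover edges and an edge from every stray activity to $\omega$. For every wrong $y$, the execution $R(y)$ contains a stray activity. So $G^*$ is conformal by Lemma 1.

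We claim that every $G^*$-feasible set $F$ is feasible for every conformal graph. Cover edges settle this unless $\omega\in F$ and $\beta\notin F$. In that case $F$ contains a stray activity. Choose one in the lowest layer $j$. Then $F$ contains $\alpha$ and the activity $(i,y^*_i)$ of every layer $i<j$. So $F$ includes the logged execution $R(y_1^*\cdots y_{j-1}^*(1-y_j^*))$. It therefore contains an in-neighbor of $\omega$ in every conformal graph, which proves the claim.

By Lemma 10, every most specific graph admits the same executions as $G^*$. Such a graph determines $y^*$, which is the only word $y$ of length $\ell$ for which $R(y)$ is not admitted. Alice and Bob can thus simulate the algorithm and announce the parity of $x_r$, using $2p=r-1$ messages of at most $s$ bits. This requires $rs=\Omega(s^2/r)$, which is impossible for large $n$ because $r^2\le n^2\le s^{2/3}$. □

## 7 Summary

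We determined the pass complexity of two ways of improving an acyclic conformal graph, for memory $n^3\le s\le2^n$ and logs of unrestricted length in worst-case order. With randomization, removing all unnecessary edges from a given graph takes $\Theta(\sqrt{n/\log s})$ passes. Making the set of extraneous executions minimal under inclusion takes $\Theta(n/\log s)$ passes.

It follows that the leftover edges in [AGL98] cannot be avoided by a better pruning rule of similar cost. With polynomial memory, no constant or polylogarithmic number of further passes removes them from every output of the General DAG algorithm.

## A Bounding what one player reveals

We write $\mathrm{KL}$ for relative entropy with natural logarithms. We use its chain rule, convexity and data processing inequality, and Pinsker's inequality $\|\mu'-\mu\|_1\le\sqrt{2\,\mathrm{KL}(\mu'\|\mu)}$ [CT06].

**Proof of Lemma 4:** All laws below are conditional on the given value of $Z_{d-1}$. Let $y_1,\dots,y_q$ be the children of the real nodes of depth $d-1$. Let $Y_t$ be the player's marks on $y_t$ and its descendants. Let $W_t$ be the set of real nodes among $y_t$ and its descendants. The pairs $(Y_t,W_t)$ are independent of one another and of the player's remaining marks, and the sets $W_t$ determine $Z$.

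By Lemma 3, the marks strictly below $y_t$ have the same law whatever the reality and the mark of $y_t$. So, given $Y_t$, the node $y_t$ is real with probability $\rho_d/(N\rho_d)=1/N$ if it is marked, and with probability $0$ otherwise. Here we use that the player's level exceeds $d$.

We can therefore generate $Z$ from the player's input as follows. Choose $J\subseteq\{1,\dots,q\}$ independently of the input, including each index independently with probability $1/N$. If $t\in J$ and $y_t$ is marked, draw $W_t$ from its law given $Y_t$ and the event that $y_t$ is real. Otherwise put $W_t=\emptyset$. This procedure reads only $J$ and $Y_J=(Y_t)_{t\in J}$.

Let $\mu$ be the product law of $(Y_1,\dots,Y_q)$, and $\mu'$ its law given $X_j\in A$. The density of $\mu'$ with respect to $\mu$ is at most $1/a$. Put
$$c_t=\mathbb E_{\mu'}\,\mathrm{KL}\big(\mu'(Y_t\mid Y_1,\dots,Y_{t-1})\,\big\|\,\mu(Y_t)\big).$$
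By the chain rule, $\sum_tc_t=\mathrm{KL}(\mu'\|\mu)\le\ln(1/a)$.

For fixed $J$, the chain rule expands $\mathrm{KL}(\mu'(Y_J)\|\mu(Y_J))$ into similar terms, each conditioned on only some of the earlier coordinates. By convexity, their sum is at most $\sum_{t\in J}c_t$. Averaging over $J$, the relative entropy between the conditioned and unconditioned laws of $(J,Y_J)$ is at most $\ln(1/a)/N$.

By data processing, the same bound holds for the two laws of $Z_k$. By Bayes' rule, their density ratio is $\Pr[X_j\in A\mid Z_k]/a$. Pinsker's inequality completes the proof. □
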